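# Sparseness of Regularized Boosting over Gaussian Kernels and Stump-Like Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-type generalization bounds for convex combinations are useful only if learning algorithms return sparse combinations. For support vector machines on noisy data, the number of terms is known to grow linearly with the sample size $n$. We determine the corresponding growth for the exact solution of regularized boosting, with exponential or logistic loss, in fixed dimension $d$ and with regularization radius $o(\ln n)$.

For Gaussian kernels of fixed width, and a design whose density is bounded below on a compact convex support, the solution uses $O((\ln n/\ln\ln n)^d)$ kernels with high probability. This holds both for random classes of polynomial growth with bounded centers and for centers ranging freely over a cube. For decision stumps the solution uses at most $n^{1/3+o(1)}$ stumps, under every distribution. Both rates are attained.

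The exponent $1/3$ extends, for nonredundant representations, to every binary class of finite star number. Every symmetric class of infinite star number has subclasses and distributions, depending on $n$, that force linearly many terms. The population solution is never assumed to be sparse.

**Keywords:** sparsity, voting classifiers, regularized boosting, random classes, radial basis function networks, star number

## 1. Introduction

The generalization error of a convex combination can be bounded through its margins and through the sparsity of its weights. Koltchinskii and Panchenko (2005) proved bounds of the second kind for fixed base classes. Jaeger (2005) carried them over to *random* classes, such as kernels centered at the training points or stumps that split at them. Margin bounds are now known in sharp forms (Larsen and Schalburg, 2025; Høgsgaard, 2026), and boosting is known to produce large margins. The corresponding question for sparsity is whether an algorithm actually returns few terms.

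For support vector machines the answer is negative. With a Gaussian kernel and slowly vanishing regularization, the fraction of support vectors tends to twice the Bayes error (Steinwart, 2003, 2004). Jaeger (2005) notes that this limits what her sparsity bound can gain. Koltchinskii and Panchenko (2005, Section 1) leave the development of a comparable theory for ensembles as an open problem. We give such a theory for regularized boosting (Lugosi and Vayatis, 2004; Blanchard et al., 2003) over Gaussian kernels and over stump-like classes.

Carathéodory's theorem gives a solution with $n+1$ terms (Rosset et al., 2007). The stronger results that we know of need additional structure.

- Some assume a sparse or nearly sparse population solution together with a nondegeneracy condition (Bickel et al., 2009; Koltchinskii, 2009; Duval and Peyré, 2015). Others assume Gaussian features in proportionally high dimension (Liang and Sur, 2022).
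- For least squares with Gaussian responses, Stein's identity equates the expected number of terms with the degrees of freedom (Meyer and Woodroofe, 2000; Zou et al., 2007). This identity is unavailable for binary labels.
- The closest precedents for our rates are one-dimensional. Monotone estimators have about $n^{1/3}$ jumps (Groeneboom, 2011). The maximum likelihood estimate of a subgaussian normal mixture on the line has $O(\ln n)$ atoms, as Polyanskiy and Wu (2020) showed by counting zeros of an analytic function of one variable.

The existence of a sparse *approximation* says nothing about the support of the exact solution. We instead use the fact that all voters with positive weight tie in their correlation with the residuals. The residuals range over a set of small entropy, and for each fixed choice of residuals many simultaneous ties are very unlikely. The main work is to prove the second fact without any assumption on the conditioning of the base class.

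## 2. Definitions

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with law $\mathbb P$ on $\mathcal X\times\{-1,1\}$. Write $Z^n=(Z_1,\dots,Z_n)$, and let $\mathbb P_n$ be the empirical law. Following Jaeger (2005), a *random class* assigns to each sample a set $\mathcal H(Z^n)$ of functions with values in $[-1,1]$. The assignment must not depend on the order of the sample, and it must satisfy
$$\mathcal H(z_1,\dots,z_n)\subseteq \mathcal H(z_1,\dots,z_{n+1}).\tag{2.1}$$
The class has *polynomial growth* if $|\mathcal H(z^n)|\le n^a$ for some $a$, all $n\ge2$ and all samples. Members of the class are called voters. As usual, the events considered are assumed measurable.

Let $\phi(t)=e^{-t}$ or $\phi(t)=\ln(1+e^{-t})$, put $w=-\phi'$, and let $R=R_n\ge1$ be deterministic. *Regularized boosting* returns
$$\hat f\in\arg\min\Big\{\sum_{i=1}^n\phi\big(RY_if(X_i)\big):\ f\in\operatorname{conv}\mathcal H(Z^n)\Big\}.\tag{2.2}$$
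We regard $\hat f$ as given together with its weights, and write $T(\hat f)$ for the number of distinct voters of positive weight.

Define the residual and the score by
$$r_f(x,y)=y\,w(Ryf(x)),\qquad S_f(g)=\sum_{i=1}^n r_f(Z_i)g(X_i).$$
A voter is *active* if it maximizes $S_{\hat f}$ over the base class. By strict convexity, the values $\hat f(X_i)$, and hence the active voters, are the same for all minimizers. First-order optimality gives
$$S_{\hat f}(h)\le S_{\hat f}(\hat f)\quad\text{for every voter }h.\tag{2.3}$$
Therefore every voter of positive weight is active.

A *star* of size $s$ in a class of $\{-1,1\}$-valued functions consists of points $x_1,\dots,x_s$ and voters $h_0,\dots,h_s$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. The *star number* is the supremum of the sizes of stars (Hanneke and Yang, 2015).

## 3. Main Results

Put $K_c(x)=e^{-|x-c|^2}$ on $\mathbb R^d$; any other fixed width reduces to this one by scaling. Let $Q$ be a closed axis-parallel cube. We consider four problems.

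**Problem 1.** *Kernel expansions.* The base class is a random class of polynomial growth contained in $\{\pm K_c:c\in Q\}$. When $\mathcal X\subseteq Q$, examples are $\{Y_iK_{X_i}\}$ and $\{\pm K_{X_i}\}$.

**Problem 2.** *Radial basis function networks with free centers.* The base class is all of $\{\pm K_c:c\in Q\}$.

**Problem 3.** *Decision stumps.* The base class is $\{\pm(2I(x^j\le X_i^j)-1):i\le n,\ j\le d\}$.

**Problem 4.** *Binary voters.* The base class is a fixed class $\mathcal H$ of $\{-1,1\}$-valued functions, closed under negation.

We use two conditions on the radius.

- **(R1)** $R_n=o(\ln n)$. The labels are arbitrary.
- **(R2)** $R_n\le n^{1/(6d+12)}$, the loss is logistic, and $\mathbb P(Y=1\mid X)$ is bounded away from $0$ and $1$.

Condition (R1) allows the slowly increasing radii used in consistency theorems (Lugosi and Vayatis, 2004).

**Theorem 1** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Suppose the law of $X$ is supported on $\mathcal X$ and dominates a positive multiple of Lebesgue measure there. Assume (R1) or (R2). Then in Problems 1 and 2, for all large $n$, with probability at least $1-1/n$, every minimizer satisfies*
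$$T(\hat f)\le C\Big(\frac{\ln n}{\ln\ln n}\Big)^d.\tag{3.4}$$
*The constant $C$ depends only on $d$, $\mathcal X$, $Q$ and, in Problem 1, $a$.*

Thus, on a noisy distribution where a support vector machine retains a positive fraction of the functions $Y_iK_{X_i}$, boosting over the same functions retains polylogarithmically many. The proof combines symmetrization for random classes with a Turán-type inequality and a small-ball estimate for the scores.

**Theorem 2** *Assume (R1), and let $\eta>0$.*

*(i) In Problem 4, suppose $\mathcal H$ has finite star number $s$. There is $n_0$, depending only on $s$, $\eta$ and $(R_n)$, such that for every $n\ge n_0$ and every $\mathbb P$, with probability at least $1-1/n$, the restrictions of the active voters to the sample span a space of dimension at most $n^{1/3+\eta}$. In particular, $T(\hat f)\le n^{1/3+\eta}+1$ whenever the voters used by $\hat f$ are affinely independent on the sample.*

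*(ii) In Problem 3, for all large $n$ and every $\mathbb P$, with probability at least $1-1/n$, every minimizer satisfies $T(\hat f)\le n^{1/3+\eta}$.*

*(iii) In Problem 4, suppose $\mathcal H$ has infinite star number. Then there are finite subclasses $\mathcal H_n\subseteq\mathcal H$, closed under negation, and distributions $\mathbb P^{(n)}$ such that, with probability tending to one, every minimizer over $\operatorname{conv}\mathcal H_n$ has $T(\hat f)\ge 0.49\,n$.*

A representation with affinely independent voters always exists. So finite star number is necessary and sufficient for boosting to admit exact solutions with $o(n)$ terms, uniformly over distributions and symmetric subclasses. Finite VC dimension is not sufficient. The proof of (i) decomposes the class into chains and studies the near-maxima of a random walk on successively finer scales.

Both rates are sharp.

**Theorem 3** *Assume (R1), let $X$ be uniform on $[0,1]^d$, and let $Q=[0,1]^d$. For each of the following statements there is a conditional law of $Y$, not depending on $n$, under which it holds with probability tending to one.*

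*(i) For the class $\{\pm K_{X_i}\}$, and in Problem 2, every minimizer has $T(\hat f)\ge c_d(\ln n/\ln\ln n)^d$, where $c_d>0$.*

*(ii) In Problem 3, for any fixed $\eta>0$, every minimizer has $T(\hat f)\ge n^{1/3-\eta}$.*

The sparsity bound of Jaeger (2005, Theorem 3) contains a margin parameter and a complexity that is known only after training. Exact sparsity removes the first and bounds the second in advance.

**Corollary 4** *Consider Problem 1 under the assumptions of Theorem 1, or Problem 3 under (R1). For all large $n$, with probability at least $1-2/n$,*
$$\mathbb P(y\hat f(x)\le0)\le\Big(U^{1/2}+\big(\mathbb P_n(y\hat f(x)\le0)+U\big)^{1/2}\Big)^2.\tag{3.5}$$
*Here $U=C(\ln n)^{d+1}/(n(\ln\ln n)^d)$ in Problem 1, and $U=n^{-2/3+\eta}$, for any fixed $\eta>0$, in Problem 3.*

## 4. Proofs

Throughout, $n$ is large, and $c,C$ denote positive constants that may change from line to line. Estimates involving $n^{o(1)}$ are uniform over the functions concerned.

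We begin with three lemmas for Theorem 1. Translate so that $0$ is interior to $\mathcal X$. Let $\|\cdot\|_\infty$ and $\|\cdot\|$ be the supremum norm and the Lebesgue $L_2$ norm on $\mathcal X$. Put
$$\mathcal F=\operatorname{conv}\{\pm K_c:c\in Q\},\qquad m=\lceil(\ln n)^{2d+2}\rceil,$$
$$\mathcal P=\{e^{-|x|^2}p(x):\deg p\le m\},\qquad \mathcal P_0=\{g\in\mathcal P:g(0)=0\}.$$
The dimension of $\mathcal P$ is polylogarithmic in $n$. Markov's inequality $\|\nabla p\|_\infty\le Cm^2\|p\|_\infty$ on a convex body (Wilhelmsen, 1974) gives
$$c\|g\|\le\|g\|_\infty,\qquad \|g\|_\infty+\|\nabla g\|_\infty+\|\nabla^2g\|_\infty\le n^{o(1)}\|g\|\qquad(g\in\mathcal P).\tag{4.6}$$

Both losses satisfy $|w'|,|w''|\le w$, and every $f\in\mathcal F$ has $|\nabla f|\le1$ and $|\nabla^2f|\le2$. Under either radius condition, for $f,f'\in\mathcal F$,
$$|r_f|\le n^{o(1)},\quad|\nabla r_f|\le R|r_f|,\quad|\nabla^2r_f|\le3R^2|r_f|,\quad|r_f-r_{f'}|\le Rn^{o(1)}|f-f'|.\tag{4.7}$$
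Under (R1) we also have $|r_f|\ge n^{-o(1)}$.

The first lemma is a form of the inequality of Turán (1984). It requires neither separated centers nor bounded coefficients.

**Lemma 5** *Let $g=\sum_{j\le k}(a_j+\langle b_j,x\rangle)K_{c_j}$, with $c_j\in Q$ and $k\le(\ln n)^d$. Let $\bar g\in\mathcal P$ be obtained by replacing $G=e^{|x|^2}g$ with its Taylor polynomial of degree $m$ at $0$. Then*
$$\|g-\bar g\|_\infty+\int_{\mathbb R^d}|g-\bar g|\le e^{-(\ln n)^2}\|g\|_\infty.$$

**Proof.** By taking limits of difference quotients, it suffices to treat linear combinations of $q=2k$ kernels with centers in a fixed bounded set. For a unit vector $\theta$ we then have $G(z\theta)=\sum_{j\le q}a_je^{\lambda_jz}$, with real $|\lambda_j|\le B$.

Fix $r\in(0,1]$ such that $\mathcal X$ contains the ball of radius $r$ about $0$ and $e^{Br}\le5/4$. Put $h=r/q$ and $\zeta_j=e^{\lambda_jh}$, so that $|\zeta_j-1|\le1/4$. For $z\in\mathbb C$, let $p(\zeta)=\sum_{l<q}p_l\zeta^l$ be the polynomial of least degree interpolating $\zeta^{z/h}$ at the $\zeta_j$. Then
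$$G(z\theta)=\sum_{l<q}p_l\,G(lh\theta).$$
On $|\zeta-1|=1/2$ we have $|\zeta^{z/h}|\le2^{|z|/h}$. Cauchy's formula therefore bounds all divided differences by $4^q2^{|z|/h}$, and Newton's interpolation formula gives $\sum_l|p_l|\le q\,9^q2^{|z|/h}$. Thus
$$|G(z\theta)|\le e^{Cq(1+|z|)}\|g\|_\infty.$$
Cauchy's estimate on $|z|=2|x|$ now yields
$$|g(x)-\bar g(x)|\le2^{-m}e^{Cq(1+|x|)-|x|^2}\|g\|_\infty.$$
Both the supremum and the integral of the right side are at most $2^{-m}e^{Cq^2}\|g\|_\infty$. The choice of $m$ finishes the proof. □

**Lemma 6** *Let $f\in\mathcal F$, let $g\in\mathcal P_0$ with $\|g\|\ge1$, and put $\psi=r_fg$. For independent $Z,Z'$ with law $\mathbb P$,*
$$\mathbb E\sin^2\frac{\psi(Z)-\psi(Z')}2\ge n^{-2/5}.$$

**Proof.** Put $g_1=g/\|g\|_\infty$. Consider a segment from $0$ to a point where $|g_1|=1$. Let $\theta$ be its direction and $l$ its length. We first find a point $x_1$ on it where
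$$|\partial_\theta(r_f(\cdot,y)g_1)(x_1)|\ge n^{-o(1)},\tag{4.8}$$
for both labels under (R1), and for one label under (R2).

Under (R1), since $g_1(0)=0$, Gronwall's inequality gives a point with $|\partial_\theta g_1|\ge R|g_1|+e^{-Rl}$. By (4.7), this point satisfies (4.8) for both labels.

Under (R2), the Lipschitz function $g_1\max_y|r_f(\cdot,y)|$ passes from $0$ to absolute value at least $1/2$ along the segment. Its derivative is therefore at least $c$ in absolute value on a set of positive measure. This gives (4.8) for one label.

The second derivatives of $r_fg_1$ are at most $R^2n^{o(1)}$. By convexity, $\mathcal X$ contains a cube near $x_1$ of side $R^{-2}n^{-o(1)}$, with an edge parallel to $\theta$, on which each derivative in (4.8) stays between $1/2$ and $3/2$ times its value at $x_1$.

On each segment crossing this cube in direction $\theta$, the function $\psi(\cdot,y)$ is monotone, and its derivative varies by a factor at most $3$. Since $\|g\|_\infty\ge c$, its range has length at least some $l_0=R^{-2}n^{-o(1)}\le1$. For any real $b$, the values within $l_0/100$ of $b+2\pi\mathbb Z$ occupy less than $1/20$ of this range. Their preimage occupies less than a quarter of the segment.

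Hence, on at least half of the cube, $\sin^2((\psi(x,y)-b)/2)\ge cl_0^2$ for all the labels selected in (4.8). Take $b=\psi(Z')$ and use the lower bound on the law of $X$, together with the noise assumption under (R2). The expectation is at least
$$R^{-2d-4}n^{-o(1)}\ge n^{-1/3-o(1)}.\qquad\square$$

Fix a constant $A\ge1$, and put $\delta=n^{-A}$ and $\varepsilon=n^{-A-2}$. For $f\in\mathcal F$, truncating the Taylor series of $e^{|x|^2}f$ at degree $l$ gives an error at most $C^l/l!$ on $\mathcal X$. This is below $\varepsilon/8$ for $l=\lceil C_A\ln n/\ln\ln n\rceil$. Covering a bounded set in dimension $(l+1)^d$, we obtain an $\varepsilon$-net $\mathcal N\subset\mathcal F$ for $\|\cdot\|_\infty$ with
$$\ln|\mathcal N|\le C_A\Big(\frac{\ln n}{\ln\ln n}\Big)^d\ln n\tag{4.9}$$
(compare Kühn, 2011).

Generate the training sample in two stages. First draw a double sample of $n$ independent pairs $(Z_i^+,Z_i^-)$ with law $\mathbb P\times\mathbb P$. Then select one member of each pair by a fair coin. Write $\mathrm P_*$ and $\mathrm E_*$ for probability and expectation over the coins.

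**Lemma 7** *With probability at least $1-n^{-2}$, the double sample has the following property. For every $f\in\mathcal N$ and every subspace $L\subseteq\mathcal P_0$ not depending on the coins,*
$$\mathrm P_*\big\{|S_f(g)|\le\delta\|g\|\text{ for all }g\in L\big\}\le2\delta^{\dim L}.$$

**Proof.** For fixed $\psi=r_fg$ as in Lemma 6, Chernoff's inequality shows that
$$\Sigma(\psi)=\sum_{i=1}^n\sin^2\frac{\psi(Z_i^+)-\psi(Z_i^-)}2$$
is at least $n^{3/5}/2$, except with probability $\exp(-n^{3/5}/8)$. Apply this to all $f\in\mathcal N$ and to all $g$ in an $n^{-2}$-net of $\{g\in\mathcal P_0:1\le\|g\|\le n/\delta\}$. The logarithm of the number of choices is polylogarithmic in $n$. By (4.6) and (4.7), with probability at least $1-n^{-2}$, we have $\Sigma(r_fg)\ge2\sqrt n$ for all $f\in\mathcal N$ and all $g$ in this set. Then
$$|\mathrm E_*e^{iS_f(g)}|=\prod_{j=1}^n\Big|\cos\frac{\psi(Z_j^+)-\psi(Z_j^-)}2\Big|\le e^{-\sqrt n}.$$

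We use the smoothing method of Esseen (1966). Let $\Gamma$ be a standard Gaussian vector in $L$. The quantity $\mathbb E_\Gamma e^{iS_f(\Gamma/\delta)}$ is always positive, and it is at least $e^{-1/2}$ on the event in the lemma. That event therefore has probability at most
$$\sqrt e\,\Big(\Pr(\|\Gamma\|<\delta)+\Pr(\|\Gamma\|>n)+e^{-\sqrt n}\Big)\le\sqrt e\,\big(\delta^{\dim L}+2e^{-\sqrt n}\big).$$
This is at most $2\delta^{\dim L}$, since $\dim L$ is polylogarithmic. □

**Proof of Theorem 1.** Take $A=2a+3d+1$, with $a=0$ in Problem 2. Let $k=\lceil C_0(\ln n/\ln\ln n)^d\rceil$, where $C_0$ is chosen below. Fix a double sample as in Lemma 7, and suppose at least $2\cdot3^dk$ voters are active.

*Step 1: the score nearly vanishes on a subspace.* There are $k$ active voters of the same sign whose distinct centers $\mathbf c=(c_1,\dots,c_k)$ lie in the relative interior of one face of $Q$, possibly $Q$ itself. In Problem 2, let $J$ be the set of coordinates that vary on this face. In Problem 1, let $J=\emptyset$. Put $\nu=|J|$ and
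$$E_{\mathbf c}=\operatorname{span}\{K_{c_j},\ x^lK_{c_j}:j\le k,\ l\in J\}.$$
This space has dimension $(\nu+1)k$.

The numbers $S_{\hat f}(K_{c_j})$ are all equal. For $l\in J$, the derivative of $c\mapsto S_{\hat f}(K_c)$ in coordinate $l$ vanishes at every $c_j$. Since $\int_{\mathbb R^d}K_c$ does not depend on $c$, it follows that
$$S_{\hat f}(g)=\kappa\int_{\mathbb R^d}g\qquad(g\in E_{\mathbf c}),$$
for some $\kappa$ with $|\kappa|\le n^{1+o(1)}$.

By Lemma 5, the map $g\mapsto\bar g$ is injective on $E_{\mathbf c}$. Hence
$$L_{\mathbf c}=\Big\{\bar g:\ g\in E_{\mathbf c},\ \bar g(0)=0,\ \int_{\mathbb R^d}\bar g=0\Big\}\subseteq\mathcal P_0$$
has dimension at least $(\nu+1)k-2$. For $\bar g\in L_{\mathbf c}$, Lemma 5 and (4.6) give
$$|S_{\hat f}(\bar g)|=\Big|S_{\hat f}(\bar g-g)+\kappa\int(g-\bar g)\Big|\le\frac\delta3\|\bar g\|.\tag{4.10}$$

*Step 2: counting the subspaces.* In Problem 1, permutation invariance and (2.1) place all voters in the class generated by the double sample. So $L_{\mathbf c}$ belongs to a list of at most $(2n)^{ak}\le n^{2ak}$ subspaces that does not depend on the coins.

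In Problem 2, fix the face and an orthonormal basis of $\mathcal P$. The image of $E_{\mathbf c}$ under truncation is the column space of a full-rank matrix $B$ whose entries are polynomials of degree at most $m$ in the $\nu k$ free coordinates of $\mathbf c$. Its orthogonal projector is $B(B^\top B)^{-1}B^\top$.

Intersecting with a hyperplane $v^\perp$ replaces a projector $\Pi$ by $\Pi-\Pi vv^\top\Pi/(v^\top\Pi v)$, unless $\Pi v=0$. The parameters therefore split into at most four sets, on each of which the projector onto $L_{\mathbf c}$ has entries $p_{ij}(\mathbf c)/p(\mathbf c)$. Here $p>0$ and all the polynomials have degree $n^{o(1)}$.

A family of $N$ real polynomials of degree at most $\Delta$ in $b$ variables has at most $(C\Delta N)^b$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Apply this to the polynomials $p_{ij}-tp$ with $t\in\varepsilon\mathbb Z\cap[-1,1]$, and keep one subspace for each pattern that occurs in each of the four sets. This gives a list of at most $n^{(A+3)\nu k}$ subspaces for the face. The projector onto any $L_{\mathbf c}$ is within $n^{o(1)}\varepsilon$, in operator norm, of the projector onto a listed subspace.

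*Step 3: the union bound.* The norm of $S_{\hat f}$ on $\mathcal P$ is at most $n^{1+o(1)}$. Passing to a listed subspace therefore adds at most $\delta/3$ to the constant in (4.10). Replacing $\hat f$ by its nearest member of $\mathcal N$ adds at most $Rn^{1+o(1)}\varepsilon\le\delta/3$. Thus an event of Lemma 7 occurs for some $f\in\mathcal N$ and some listed subspace.

The probability of this is at most $2|\mathcal N|n^{2ak-A(k-2)}$ in Problem 1. In Problem 2 it is at most
$$2\cdot3^d|\mathcal N|\max_{\nu\le d}n^{(A+3)\nu k-A((\nu+1)k-2)}.$$
Both quantities are bounded by $2\cdot3^d|\mathcal N|n^{2A-k}$. By (4.9), this is below $n^{-2}$ when $C_0$ is large enough. □

Two further lemmas are needed for Theorem 2. Say that a family of subsets of a finite set has *width at most $\omega$* if it splits into at most $\omega$ subfamilies with the following property: for each subfamily, the ground set splits into at most $\omega$ parts, and on each part the traces of that subfamily are nested.

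A family is *$(a,b)$-free* if its incidence matrix contains, up to permutations of rows and columns, neither an $a\times a$ identity matrix nor the complement of a $b\times b$ identity matrix. A class of star number $s$, viewed as the family of sets $\{h=1\}$, is $(s+2,s+2)$-free.

The next lemma is a version of a structure theorem of Atminas (2022). We include a proof.

**Lemma 8** *For $a,b\ge2$, the width of an $(a,b)$-free family is bounded in terms of $a$ and $b$.*

**Proof.** If $a=2$ or $b=2$, any two sets are comparable under inclusion. We induct on $a+b$.

First fix a member $h$, and consider the members $g$ incomparable with it. A minimal set of points meeting every $g\setminus h$ has fewer than $a$ elements, because minimality produces an identity submatrix. Likewise, fewer than $b$ points meet every $h\setminus g$. So these members fall into fewer than $ab$ groups, each with a common point $x\in g\setminus h$ and a common point $x'\in h\setminus g$.

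A group is $(a,b-1)$-free on $h$, since $h$ and $x$ would extend a complemented identity matrix. It is $(a-1,b)$-free outside $h$, since $h$ and $x'$ would extend an identity matrix. Apply the induction hypothesis on both sides and take the common refinement of the subfamilies. Thus the members incomparable with $h$ have bounded width.

Now list all members as $g_1,g_2,\dots$ in order of nondecreasing size. Put $t_0=0$ and $t_1=1$. Let $t_{j+1}$ be the largest index of a set incomparable with one of $g_1,\dots,g_{t_j}$, if that index exceeds $t_j$. Otherwise let $t_{j+1}=t_j+1$. Layer $j$ consists of the sets with indices in $(t_{j-1},t_j]$.

If $p<l<q$ and $g_p,g_q$ are incomparable, then $g_l$ is incomparable with one of them. Hence each layer is a single set, or consists of sets incomparable with one of two fixed members. Every layer therefore has width at most some $\omega_1(a,b)$. Also, every set in a layer up to $j$ is contained in every set in a layer from $j+2$ on.

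Consider the layers of one parity, and let $V_j$ be the union of layer $j$, with $V_j=\emptyset$ for $j\le0$. Sets in layer $j$ differ only on $V_j\setminus V_{j-2}$, and these regions are disjoint. For each $i\le\omega_1$, merge the $i$-th subfamilies of these layers. On each region use the partition supplied by its own layer, and merge parts with equal indices. Place any remaining points in the first part. Sets from different layers are nested, and sets from the same layer are nested on each part. So the width is at most $2\omega_1$. □

**Lemma 9** *Let $N_1,\dots,N_J$, $J\le n^4$, be independent Poisson variables of mean $n^{-3}$. Let $|v_u|\ge1$, and put $W(a)=\sum_{u\le a}N_uv_u$. Let $G:\{0,\dots,J\}\to[-\infty,\infty)$ be deterministic. Fix $\gamma>0$, let $D\ge1$ and $\rho\ge n^\gamma D^2$, and cut $\{0,\dots,J\}$ into consecutive blocks of $\lfloor\rho n^3\rfloor$ positions, the last possibly shorter.*

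*For $n\ge n_0(\gamma)$, the probability that $W+G\le D$ everywhere, while $W+G\ge-D$ somewhere in each of at least $k$ blocks, is at most $4(2/3)^{(k-1)/2}$.*

**Proof.** Number the blocks from $0$. Let $M_b$ be the maximum of $W+G$ on block $b$, and let $\mathcal G_b$ be generated by the counts in blocks up to $b$. We claim that, for $b\ge1$,
$$\Pr(|M_b|\le D\mid\mathcal G_{b-2})\le2\Pr(M_b>D\mid\mathcal G_{b-2})+n^{-2}.\tag{4.11}$$

In block $b-1$, take the indices at which $v_u$ has its more frequent sign. Their total count $N$ is Poisson with mean $\mu\ge\rho/3$. Represent these points as the first $N$ terms of an i.i.d. sequence, and condition on that sequence and on all other counts.

Unless $M_b=-\infty$, it is now a monotone function of $N$ with increments at least one in absolute value. Shifting $N$ by $\lfloor2D\rfloor+1$ in the appropriate direction turns $|M_b|\le D$ into $M_b>D$. Except with probability $n^{-2}$, we have $|N-\mu|\le\sqrt\mu\ln n$. In that range the shift changes the Poisson probabilities by a factor $\exp(O(D\ln n/\sqrt\mu))$, which tends to one. This proves (4.11).

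Define $\zeta_b=3/2$ if $|M_b|\le D$, $\zeta_b=0$ if $M_b>D$, and $\zeta_b=1$ otherwise. By (4.11), $\mathbb E(\zeta_b\mid\mathcal G_{b-2})\le1+n^{-2}$. The product of the $\zeta_b$ over $b\ge1$ of either parity therefore has expectation at most $2$. On the stated event, one of these two products is at least $(3/2)^{(k-1)/2}$. Markov's inequality completes the proof. □

**Proof of Theorem 2.**

*(i) Step 1: reduction to chains.* Draw a pool of $n^4$ i.i.d. examples, and sample $n$ of its indices uniformly with replacement. The resulting sample has law within $n^{-2}$ of $\mathbb P^n$ in total variation. Condition on the pool, and let $N_u$ be the multiplicity of index $u$. The $N_u$ have the law of independent Poisson variables of mean $n^{-3}$, conditioned to sum to $n$. This conditioning multiplies probabilities by at most $e\sqrt n$.

By Lemma 8, the voters on the pool split into subfamilies $\mathcal H_1,\dots,\mathcal H_\omega$, with $\omega=\omega(s)$. For each $j$, the pool splits into at most $\omega$ ordered parts, which we call chains. Each $h\in\mathcal H_j$ equals $1$ on an initial segment of each such chain $c$ and equals $-1$ on the rest of it. Call the length $a_c(h)$ of this segment a *cut* of $h$.

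*Step 2: approximating the residuals.* The part of $\hat f$ carried by $\mathcal H_j$ is monotone on each chain of $\mathcal H_j$. Round each of these parts to multiples of $n^{-1/3}$, add them, and truncate to $[-1,1]$. The result $\tilde f$ lies in a fixed family of at most $\exp(Cn^{1/3}\ln n)$ functions on the pool, and $|\tilde f-\hat f|\le\omega n^{-1/3}$.

Let $v_u$ and $\hat v_u$ be the values of $r_{\tilde f}/w(R)$ and $r_{\hat f}/w(R)$ at example $u$. By (R1),
$$1\le|v_u|\le n^{o(1)},\qquad|v_u-\hat v_u|\le n^{-1/3+o(1)}.\tag{4.12}$$
Let $W_c$ and $\hat W_c$ be the partial sums of $N_uv_u$ and $N_u\hat v_u$ along chain $c$. The active voters are exactly the maximizers of
$$\hat W(h)=\sum_c\hat W_c(a_c(h)),$$
where the sum is over the chains of the subfamily containing $h$.

*Step 3: the scales.* Fix $0<\gamma<1/12$ and define
$$\rho_0=n^{2/3-4\gamma},\qquad D_t=n^\gamma\max(1,n^{-1/3}\rho_t),\qquad\rho_{t+1}=n^\gamma D_t^2.$$
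As long as $\rho_t>n^{1/3}$, the difference $2/3-3\gamma-\log_n\rho_t$ doubles at each step. Hence $\rho_{t_*}=n^{3\gamma}$ for some $t_*$ depending only on $\gamma$.

At level $t$, cut each chain into blocks as in Lemma 9, with $\rho=\rho_t$. Except with probability $n^{-2}$, every block at every level $t\le t_*$ contains at most $2\rho_t$ sample points. We work on this event. Call a block active if it contains a cut of an active voter. The number of active blocks at level $0$ is at most $k_0=\lceil Cn^{1/3+4\gamma}\rceil$.

*Step 4: passing to the next scale.* Put $k_{t+1}=\lceil C_1k_t\ln n\rceil$. We bound the probability that at most $k_t$ blocks are active at level $t$, but more than $k_{t+1}$ are active at level $t+1$. On this event, make a record of:

- the function $\tilde f$ and the list of active blocks of level $t$;
- for each listed block, the integer nearest to $\hat W_c-W_c$ at its first position;
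- the integer $\Phi$ nearest to $\max_h\hat W(h)$.

These integers have absolute value at most $n^2$. There are thus at most $\exp(Ck_t\ln n)$ possible records.

Given a record, call a voter eligible if all its cuts lie in listed blocks. For an eligible voter put
$$V(h)=\sum_c\big(W_c(a_c(h))+o_c(h)\big)-\Phi,$$
where $o_c(h)$ is the integer recorded for the block containing $a_c(h)$. For the true record, (4.12) gives
$$\big|V(h)-\big(\hat W(h)-\max\hat W\big)\big|\le D_t.$$
So $V\le D_t$ for all eligible voters. Every active voter is eligible and has $V\ge-D_t$.

Now fix any record and a chain $c$ of $\mathcal H_j$. Under the Poisson law, condition on the counts outside $c$. The other chains of $\mathcal H_j$ are disjoint from $c$, so
$$\max\{V(h):h\in\mathcal H_j\text{ eligible},\ a_c(h)=a\}=W_c(a)+G(a)$$
for a function $G$ that is now deterministic. An empty maximum is $-\infty$.

On the event being bounded, some chain has more than $k_{t+1}/\omega^2$ active blocks of level $t+1$. By Lemma 9, the probability of this event is at most
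$$e\sqrt n\,\omega^2\exp(Ck_t\ln n)\cdot4(2/3)^{(k_{t+1}/\omega^2-1)/2}.$$
This is below $n^{-2}$ if $C_1$ is large enough.

*Step 5: conclusion.* With probability at least $1-1/n$, at most $C_\gamma n^{1/3+4\gamma}(\ln n)^{t_*}$ blocks are active at level $t_*$. Initial segments ending in one such block have at most $2n^{3\gamma}+1$ different traces on the sample. Every active voter is a linear combination of these traces and the constant function. The dimension is therefore at most $n^{1/3+8\gamma}$. Take $8\gamma\le\eta$.

*(ii)* On the sample, the class of Problem 3 has the same traces as the fixed class of all signed stumps. That class is a union of $2d$ nested families. A nested family contains at most two of the voters $h_1,\dots,h_s$ of a star, so the star number is at most $4d$.

Distinct voters of Problem 3 with the same coordinate and sign have distinct nested traces, and these are affinely independent. Part (i), applied with $\eta/2$, gives $T(\hat f)\le2d(n^{1/3+\eta/2}+1)\le n^{1/3+\eta}$.

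*(iii)* Take a star of size $n^4$, and let $\mathcal H_n=\{\pm h_0,\dots,\pm h_{n^4}\}$. Let $X$ be uniform on the star and $Y$ an independent fair sign. Multiplying labels and voters by $h_0$, we may assume $h_0=1$ on the star. With probability tending to one, the sample points are distinct and each label occurs at least $0.49n$ times.

By uniqueness of the fitted values and symmetry, $\hat f$ takes one value $u$ on the positive examples and one value $v$ on the negative examples. Suppose $u=v$. Then $u$ minimizes the loss among constants in $[-1,1]$. Since $w(-R)/w(R)\ge e$, this minimum is interior. Hence $S_{\hat f}(1)=0=S_{\hat f}(\hat f)$. But a negative example $x_i$ has $S_{\hat f}(h_i)=-2r_{\hat f}(x_i,-1)>0$, contradicting (2.3).

So $u\ne v$. All sample points $x_i$ for which neither $h_i$ nor $-h_i$ is used receive the same value, and therefore have the same label. At least $0.49n$ voters must be used. □

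**Proof of Theorem 3.** Given $F^*:[0,1]^d\to[0,1]$, set
$$\mathbb P(Y=1\mid X=x)=\frac{w(-F^*(x))}{w(F^*(x))+w(-F^*(x))}.$$
Then $F^*(x)$ minimizes the conditional risk. Write $\ell_F=\phi(yF(x))-\phi(yF^*(x))$. By (R1), uniformly over $|F|\le R$,
$$n^{-o(1)}\|F-F^*\|^2\le\mathbb P\ell_F\le n^{o(1)}\|F-F^*\|^2.\tag{4.13}$$

*(i)* Take $F^*=\int_QK_c\,dc$. The function $F_0=n^{-1}\sum_iK_{X_i}$ lies in $R\operatorname{conv}\mathcal H(Z^n)$, and $\mathbb E\|F_0-F^*\|^2\le1/n$.

The class $R\mathcal F$ lies in the ball of radius $R$ of the Gaussian reproducing kernel Hilbert space, whose Rademacher average is at most $R/\sqrt n$. Symmetrization and contraction give
$$\mathbb E\sup_{F\in R\mathcal F}|(\mathbb P_n-\mathbb P)\ell_F|\le n^{-1/2+o(1)}.$$
Comparing $R\hat f$ with $F_0$ and using (4.13), we get $\|R\hat f-F^*\|\le n^{-1/5}$ with probability tending to one. The difference is $(R+1)$-Lipschitz, so on this event $\|R\hat f-F^*\|_\infty\le n^{-b}$ for some $b=b(d)>0$.

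We finish with a moment-matrix argument, of the kind used for Gaussian mixtures by Ma et al. (2024). For an integer $l$, put $x_\alpha=\alpha/(2l)$ for $\alpha\in\{0,\dots,l-1\}^d$, and define
$$M(F)_{\alpha\beta}=e^{|x_\alpha+x_\beta|^2}F(x_\alpha+x_\beta).$$
Each $M(K_c)$ has rank one, so $\operatorname{rank}M(R\hat f)\le T(\hat f)$. For a vector $v$, let $p(z)=\sum_\alpha v_\alpha z^\alpha$. Then
$$v^\top M(F^*)v=\int_Qe^{-|t|^2}p(e^{t^1/l},\dots,e^{t^d/l})^2\,dt\ \ge\ c\int_{[1,1+1/l]^d}p^2\ \ge\ (Cl)^{-2dl}|v|^2.$$
For the last inequality, expand $p$ in products of the normalized Legendre polynomials of $[1,1+1/l]$. Those of degree less than $l$ have monomial coefficients at most $(Cl)^l$.

The operator norm of $M(R\hat f)-M(F^*)$ is at most $Cl^dn^{-b}$. If $l=\lfloor c'\ln n/\ln\ln n\rfloor$ with $c'$ small, this is less than $(Cl)^{-2dl}$. So $M(R\hat f)$ is nonsingular, and $T(\hat f)\ge l^d$.

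*(ii)* Take $F^*(x)=x^1$ and $k=\lceil n^{1/3}\rceil$. By Bernstein's inequality and (4.13), there is $\Lambda=n^{o(1)}$ such that, for each fixed $|F|\le R$, with probability at least $1-2e^{-t}$,
$$\Lambda^{-1}\|F-F^*\|^2-\Lambda t/n\le\mathbb P_n\ell_F\le\Lambda\|F-F^*\|^2+\Lambda t/n.\tag{4.14}$$
The staircase $\lfloor kx^1\rfloor/k$ agrees on the sample with a member of $R\operatorname{conv}\mathcal H(Z^n)$. Hence $\mathbb P_n\ell_{R\hat f}\le n^{-2/3+o(1)}$ with probability tending to one.

Suppose $T(\hat f)\le k$. Round the thresholds of $\hat f$ up, and its weights down, to multiples of $n^{-4}$. With probability tending to one, this changes $R\hat f$ by at most $1/n$, both on the sample and in $L_2$. The rounded function lies in a fixed family of size $\exp(Ck\ln n)$. A union bound in (4.14) gives $\|R\hat f-F^*\|^2\le n^{-2/3+o(1)}$.

For each fixed $x^2,\dots,x^d$, the function $R\hat f$ is a step function of $x^1$ with at most $T(\hat f)$ jumps. Therefore
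$$\|R\hat f-F^*\|^2\ge\frac1{12(T(\hat f)+1)^2},$$
and $T(\hat f)\ge n^{1/3-o(1)}$. □

**Proof of Corollary 4.** Theorem 1 of Jaeger (2005) applies to permutation-invariant random classes of sets satisfying (2.1). If such a class, generated by any $2n$ points, has at most $\Delta$ traces on them, then for large $n$
$$\Pr\Big\{\sup_B\frac{\mathbb P(B)-\mathbb P_n(B)}{\sqrt{\mathbb P(B)}}\ge t\Big\}\le4\Delta e^{-nt^2/4}.$$

Let $k$ be the bound on $T(\hat f)$ from Theorem 1, or from Theorem 2(ii) with $\eta/2$. Apply the inequality to the sets $\{yg(x)\le0\}$, where $g$ is a linear combination of at most $k$ voters. By Sauer's lemma, each choice of $k$ voters gives at most $(2n+1)^k$ traces. Polynomial growth then gives $\ln\Delta\le Ck\ln n$. Take $t=2\sqrt U$ and solve the resulting quadratic inequality in $\sqrt{\mathbb P(B)}$ to obtain (3.5). □

## 5. Conclusions

With a slowly growing radius, regularized boosting produces exactly sparse classifiers even when the population solution is a continuous mixture. The worst-case number of terms is of order $(\ln n/\ln\ln n)^d$ for Gaussian kernels under the design condition of Theorem 1, and $n^{1/3+o(1)}$ for stumps without any design condition. For binary voters, the star number determines whether sparsity holds uniformly over symmetric subclasses and distributions.

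The results concern exact minimizers of the exponential and logistic losses. They do not cover the hinge loss or the individual iterates of AdaBoost. Theorem 2(iii) concerns subclasses, so the number of terms for the full classes of half-spaces or deeper trees remains open.
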